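# Interpolating Invariants of Unramified Loops: A Polynomial Bézout Bound for Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many states of a branch-free polynomial loop can satisfy an equation of degree $D$ by accident. We assume that the loop is unramified at some prime $p$, as is every loop over $\mathbb Q$ whose body is a polynomial automorphism. Apart from whole arithmetic progressions of iterations, the number of such states is bounded by an explicit polynomial in $D$. This polynomial depends only on $p$, the number of variables and the degree of the loop body. It does not depend on the initial value or on any coefficient. Polynomially many samples therefore make interpolation of the invariants of degree at most $D$ sound and complete. For étale endomorphisms of smooth quasi-projective complex varieties, we obtain a dynamical Mordell–Lang theorem with a polynomial bound for each orbit. The exponent in our bounds is exponential in the number of variables.

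## 1 Introduction

A simple way to find polynomial invariants of a loop is to run it, record some states, and compute the polynomials of degree at most $D$ that vanish on them. Moreno Maza and Xiao [9] developed this method, which needs no closed form for the loop. It is incomplete because one does not know how many samples suffice. Their algorithm therefore ends with a separate check, which may fail.

The underlying question is of Bézout type: how many points of an orbit can lie on a hypersurface of degree $D$? We give a polynomial bound for loops that are unramified at a prime (Definition 1). Throughout, $n$ is the number of variables and
$$\kappa=26\,n^2\,2^n .$$

Our theoretical results are the following.

- Let a loop of degree at most $d$, with $d\ge2$, be unramified at $p$. There is a modulus $L\le p^{2n+4}$ such that, on each residue class of iterations $k\ge p^n$, a polynomial of degree at most $D$ vanishes either always or at most $(d^LD)^\kappa$ times (Theorem 2).
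- A Zariski dense orbit of an étale endomorphism of a smooth irreducible quasi-projective variety in $\mathbb P^n_{\mathbb C}$ has $O(D^\kappa)$ points on any hypersurface of degree $D$ that does not contain the variety. The implied constant does not depend on the hypersurface (Theorem 3).

On the algorithmic side, interpolation on polynomially many states of an unramified loop returns exactly the invariants of degree at most $D$, with no final check (Corollary 1). The states need not be consecutive. The constants are far too large for practical use.

We end this introduction with related work. The Skolem–Mahler–Lech theorem was extended to automorphisms of affine varieties by Bell [2], and to étale maps by Bell, Ghioca and Tucker [4]. These theorems say that the number of accidental zeros is finite, without estimating it. Explicit bounds are known for linear recurrences [17] and for special polynomial maps [13]. For étale maps, Bell, Ghioca and Satriano [3] obtain a bound that is uniform over the fibres of one rational function. Terskii [18] certifies the zero sets of individual orbits. We know of no earlier bound, explicit in $D$, for arbitrary polynomial automorphisms.

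For *consecutive* zeros there are bounds that need no arithmetic hypothesis, but they are towers of exponentials or larger [5,12,14]. See [1] for their role in invariant generation.

Our proof uses the $p$-adic interpolation of iterates of Bell and Poonen [2,15]. Its descent on dimension through Chow forms is modelled on the multiplicity estimates of Nesterenko [10] and Nishioka [11]. Those estimates concern the order of vanishing at one point. Counting zeros in a disc is harder, because the trajectory may be extremely close to a subvariety without lying on it. For differential equations, Binyamini [6] obtains polynomial zero counts under arithmetic and geometric hypotheses on the vector field. We never bound such distances from below. Instead we bound how much they can grow as the disc grows (Lemmas 3 and 5), and this is why no heights appear.

## 2 Preliminaries

### 2.1 Loops and their invariants

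Let $X=(X_1,\dots,X_n)$ and let $F$ be a polynomial map. We consider the loop

$$X:=a;\qquad \textbf{while true do }\ X:=F(X).$$

Its *states* are $a_k=F^k(a)$ for $k\ge0$. An *invariant* is a polynomial that vanishes at every state. These are the inductive invariants of [9], for which the loop guard is ignored.

**Definition 1.** The loop is *unramified at* the prime $p$ if $F\in\mathbb Z_p[X]^n$, $a\in\mathbb Z_p^n$, and $\det DF(a_k)$ is a $p$-adic unit for all large $k$.

The states are eventually periodic modulo $p$, so this is a finite test.

**Example 1.** A loop over $\mathbb Q$ with constant nonzero Jacobian determinant is unramified at all but finitely many primes. This covers the $P$-solvable loops of [9] with invertible coefficient matrix. It also covers unsolvable loops such as $(x,y):=(y,x+y^2)$. Invertibility is not necessary: $x:=x^2+1$, started at $0$, is unramified at $3$.

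### 2.2 $p$-adic analytic functions

Let $K=\mathbb C_p$ with $|p|=1/p$. Then $|K^*|=p^{\mathbb Q}$, and the residue field of $K$ is infinite. We write $\log$ for $\log_p$. Vectors and matrices carry the maximum norm. Polynomials carry the Gauss norm, which is the largest absolute value of a coefficient.

Let $\mathcal O$ be the ring of power series in $t$ over $K$ that converge on $|t|\le p^2$. Let $U$ be an $n\times n$ matrix of indeterminates, with rows $U_1,\dots,U_n$. For nonzero $f=\sum_i f_i(U)t^i\in\mathcal O[U]$ and $s\in[1,2]$, put
$$|f|_s=\max_i|f_i|\,p^{is},\qquad \varphi_f(s)=\log|f|_s .$$
We use the following standard facts [16, Ch. 6].

- The norm $|\cdot|_s$ is multiplicative and is preserved by the shift $\tau:t\mapsto t+1$.
- The function $\varphi_f$ is convex and has finitely many affine pieces. These have nonnegative integer slopes and rational constant terms.
- Write $\nu_f(s)$ for the right slope of $\varphi_f$ at $s<2$. For $f\in\mathcal O$, the number of zeros of $f$ in $|t|\le p$ is $\nu_f(1)$.

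A rational map has *degree at most $d$* if it can be written with numerators and a common denominator of degree at most $d$.

**Definition 2.** A rational map $\Phi=(\Phi_1/\Phi_0,\dots,\Phi_n/\Phi_0)$ over $K$ is *near the identity* if $|\Phi_0-1|<1$ and $|\Phi_i-X_i\Phi_0|\le p^{-4}$ for $1\le i\le n$.

Such a map is given on the closed unit polydisc by power series with $|\Phi-X|\le p^{-4}$. For $x,y$ in that polydisc, over any valued extension of $K$, we have $|\Phi_0(y)|=1$ and
$$|\Phi(y)-\Phi(x)-D\Phi(x)(y-x)|\le|y-x|^2. \tag{1}$$

The next lemma is the construction of [15], with the radius of convergence made explicit.

**Lemma 1.** *Let $\Phi$ be near the identity. There are $\gamma\in\mathcal O^n$ and $M\in\mathrm{GL}_n(\mathcal O)$, with $|\gamma|_2\le1$ and $|M-I|_2<1$, such that*
$$\gamma(j)=\Phi^j(0)\quad(j\in\mathbb N),\qquad \tau\gamma=\Phi(\gamma),\qquad \tau M=D\Phi(\gamma)\,M .$$

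*Proof.* On power series converging on the unit polydisc, the operator $\Delta f=f\circ\Phi-f$ has norm at most $p^{-4}$. Also $|\binom tj|_2\le p^{3j}$. Hence
$$\Psi(t,X)=\sum_{j\ge0}\binom tj\Delta^jX$$
converges for $|t|\le p^2$ and $|X|\le1$, and $|\Psi-X|\le1/p$ there. The binomial theorem gives $\Psi(j,X)=\Phi^j(X)$. Thus $\Psi(t+1,X)=\Phi(\Psi(t,X))$ holds for all $t\in\mathbb N$, and therefore identically. Take $\gamma=\Psi(t,0)$ and $M=\partial_X\Psi(t,0)$. $\square$

Let $K'$ be the completion of $K(U)$ for the Gauss norm. For irrational $s\in(1,2)$, let $\mathcal H_s$ consist of the series $\sum_{i\in\mathbb Z}c_it^i$ over $K'$ with $|c_i|p^{is}\to0$ as $i\to\pm\infty$. Every nonzero such series has a unique dominant term. So $\mathcal H_s$ is a complete valued field. It contains $\mathcal O[U]$, and $\tau$ acts on it isometrically. Let $\Omega_s$ be its algebraic closure, with the extended absolute value.

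**Lemma 2.** *Let $s\in(1,2)$ be irrational and let $f,g\in\mathcal O[U]$ be nonzero. Put $u=f/g$ and $e=\nu_f(s)-\nu_g(s)$. If $e>0$, then*
$$|\tau u-u|_s\ \ge\ \frac{|u|_s}{p^2e}.$$

*Proof.* The operator $\partial=d/dt$ on $\mathcal H_s$ has norm at most $p^{-s}<1/p$. Taylor's formula gives
$$\tau u-u=\sum_{j\ge0}\frac{\partial^{\,j}(\partial u)}{(j+1)!}.$$
Since $|(j+1)!|\ge p^{-j}$, the term $j=0$ dominates, and $|\tau u-u|=|\partial u|$. The dominant term of $u$ has the form $ct^e$. Hence $|\partial u|\ge|e|\,p^{-s}|u|$. The $p$-adic absolute value of the positive integer $e$ is at least $1/e$. $\square$

### 2.3 Resultants

Each polynomial entering a resultant has an *assigned degree*, which is a positive integer at least equal to its degree. Homogenizations and leading forms refer to the assigned degree. Let $f_0,\dots,f_n$ be polynomials in $X$ with assigned degrees $D_0,\dots,D_n$. We use the following properties [8, Ch. 3].

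**(R1)** $\operatorname{Res}(f_0,\dots,f_n)$ is an integer polynomial in the coefficients. It is homogeneous of degree $\prod_{j\ne i}D_j$ in those of $f_i$. Permuting the $f_i$ changes at most its sign.

**(R2)** (Poisson's formula.) Suppose that the resultant $h$ of the leading forms of $f_1,\dots,f_n$ is nonzero. Then $f_1,\dots,f_n$ have $D_1\cdots D_n$ common zeros $y$, counted with multiplicity, and
$$\operatorname{Res}(f_0,\dots,f_n)=\pm h^{D_0}\prod_yf_0(y).$$

**(R3)** Suppose that some of the $f_i$, all of assigned degree $1$, are replaced by their linear combinations with an invertible matrix $S$. Then the resultant is multiplied by $\det(S)^m$, where $m$ is the product of the other degrees.

For elementary matrices, (R3) follows from (R1) and (R2), and this gives the general case.

## 3 Zeros of a polynomial along a trajectory

### 3.1 The local bound

In Sections 3.1–3.4, $\Phi$ is near the identity and $\Phi_0,\dots,\Phi_n$ have degree at most $d$, where $d\ge2$. We take $\gamma$ and $M$ from Lemma 1.

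**Theorem 1.** *Let $P\in K[X]$ have degree at most $D$, where $D\ge1$. If $P(\gamma)\ne0$, then $P(\gamma)$ has at most $(dD)^\kappa$ zeros in the disc $|t|\le p$.*

We prove a statement for every codimension. Define affine forms in $X$ by
$$(\lambda_1,\dots,\lambda_n)^T=UM^{-1}(X-\gamma).$$
They define generic hyperplanes through $\gamma(t)$, carried along the trajectory by $D\Phi$. Put
$$s_c=1+\frac{c-1}{n+1}\qquad(1\le c\le n+1).$$

**Proposition 1.** *Let $1\le c\le n+1$. Let $P_1,\dots,P_c\in K[X]$ have assigned degrees $D_1,\dots,D_c$ with product $m$. Put*
$$R=\operatorname{Res}(P_1,\dots,P_c,\lambda_c,\dots,\lambda_n)\in\mathcal O[U].$$
*If $R\ne0$, then*
$$\nu_R(s_c)\le(dm)^{26n^2(2^{n+1-c}-1)} .$$

For $c=1$, (R2) gives $R=\pm\det(UM^{-1})^{D_1}P_1(\gamma)$. The determinant has norm $1$ for every $s$. So Proposition 1 implies Theorem 1.

We prove the proposition by descending induction on $c$. For $c=n+1$ there are no forms $\lambda_i$, and $R$ is a constant. Now fix $c\le n$ and $P_1,\dots,P_c$ with $R\neq0$, and assume the proposition for $c+1$. Let
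$$A=(dm)^{52n^2(2^{n-c}-1)}\ \ge 1 .$$
This is the bound for systems of $c+1$ polynomials whose assigned degrees have product $dm^2$.

**A reduction.** Let $V$ be a matrix of new indeterminates with rows $V_c,\dots,V_n$ of length $n$. Let $h(V)\in K[V]$ be the resultant of the leading forms of $P_1,\dots,P_c$ and the linear forms $V_{c+1}X,\dots,V_nX$.

We may assume $h\ne0$. Indeed, replace each $P_i$ by $P_i+\varepsilon X_i^{D_i}$. The leading coefficient of the new $h$ in $\varepsilon$ is the corresponding resultant for $X_1^{D_1},\dots,X_c^{D_c}$, which is nonzero. So $h\ne0$ for all but finitely many $\varepsilon$. For small $\varepsilon$, the new resultant $R_\varepsilon$ satisfies $|R_\varepsilon-R|_2<|R|_1$. Then $\varphi_{R_\varepsilon}=\varphi_R$ on $[1,2]$.

**The moving section.** Let $V^*$ consist of rows $c,\dots,n$ of $UM^{-1}$. Both $M$ and $M^{-1}$ have entries of norm at most $1$. Hence, for every $s$,
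$$|f(V^*)|_s=\text{the largest norm }|\cdot|_s\text{ of a coefficient of }f,\qquad f\in\mathcal O[V]. \tag{2}$$
In particular $|h(V^*)|_s$ is nonzero and independent of $s$.

Let $s\in(1,2)$ be irrational. By (R2), the system
$$P_1=\dots=P_c=\lambda_{c+1}=\dots=\lambda_n=0$$
has $m$ solutions $y_1,\dots,y_m\in\Omega_s^n$, counted with multiplicity. Put $\zeta_i=\lambda_c(y_i)$. Then
$$g(z):=\operatorname{Res}(P_1,\dots,P_c,\lambda_c-z,\lambda_{c+1},\dots,\lambda_n)=\pm h(V^*)\prod_{i=1}^m(\zeta_i-z).$$
Write $g=\sum_jg_jz^j$. The $g_j$ lie in $\mathcal O[U]$, and $g_0=R$.

The points $y_i$ are algebraic over $\operatorname{Frac}(\mathcal O)(U_{c+1},\dots,U_n)$. The residues of the entries of $U_c$ are algebraically independent over the residue field of this field. They remain so over the residue field of any algebraic extension. Therefore
$$|\zeta_i|=|U_cM^{-1}(y_i-\gamma)|=|y_i-\gamma|. \tag{3}$$

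Let $\theta_1(s)\le\dots\le\theta_m(s)$ be the numbers $\log|\zeta_i|$ in increasing order. They are finite because $R\ne0$. They are read off the Newton polygon formed from the $\varphi_{g_j}(s)$. So they extend to continuous functions on $[1,2]$ with finitely many affine pieces, all with rational coefficients. Moreover
$$\varphi_R(s)=\text{const}+\theta_1(s)+\dots+\theta_m(s). \tag{4}$$
Our task is to bound the growth of the $\theta_i$.

For $f=\sum f_jz^j\in\Omega_s[z]$ and $\delta>0$, write $\|f\|_\delta=\max_j|f_j|\delta^j$. This norm is multiplicative. It is unchanged by the substitution $z\mapsto z+\zeta$ when $|\zeta|\le\delta$.

### 3.2 Sizes of polynomials on the moving section

The induction hypothesis is used only in the next lemma.

**Lemma 3.** *Let $Q\in K[X]$ have degree at most $dm$. There is a set $\mathcal V_Q$ of at most $m$ real numbers with the following property. For every irrational $s\in(1,s_{c+1})$ and every $i$ with $Q(y_i)\ne0$, the number $\log|Q(y_i)|$ is within $A$ of $\mathcal V_Q$.*

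*Proof.* Assign degree $dm$ to $Q$ and put
$$\chi(z)=\operatorname{Res}(P_1,\dots,P_c,Q-z,\lambda_{c+1},\dots,\lambda_n)=\pm h(V^*)^{dm}\prod_i(Q(y_i)-z).$$
Let $\beta_1(s)\ge\dots\ge\beta_m(s)\ge-\infty$ be the numbers $\log|Q(y_i)|$. Computing in $\Omega_s$, we have
$$\psi(s,\theta):=\log\|\chi\|_{p^\theta}=C_0+\sum_i\max(\theta,\beta_i(s)),$$
where $C_0$ is independent of $s$ and $\theta$.

Take irrational $s<s'$ in $(1,s_{c+1})$ and $\theta\in\mathbb Q$. The coefficient in $\chi$ of each monomial in $t$ and $U$ is a polynomial in $K[z]$. Such a polynomial attains its norm $\|\cdot\|_{p^\theta}$ at every $b\in K$ with $|b|=p^\theta$, outside finitely many residue classes. We can therefore choose $b\in K$ such that
$$\log|\chi(b)|_s=\psi(s,\theta)\quad\text{and}\quad\log|\chi(b)|_{s'}=\psi(s',\theta).$$
The element $\chi(b)$ is the resultant of Proposition 1 for the system $P_1,\dots,P_c,Q-b$. By induction, the slopes of $\varphi_{\chi(b)}$ on $[s,s']$ lie in $[0,A]$. Hence
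$$0\le\psi(s',\theta)-\psi(s,\theta)\le A .$$

For each $l$ we have
$$\beta_1(s)+\dots+\beta_l(s)=\inf_{\theta\in\mathbb Q}\big(\psi(s,\theta)-C_0-(m-l)\theta\big).$$
So each partial sum is either $-\infty$ at both $s$ and $s'$, or increases by an amount in $[0,A]$. Thus each $\beta_l$ is either always $-\infty$ or varies by at most $A$. Let $\mathcal V_Q$ be the set of finite values $\beta_l(s)$ at one fixed $s$. $\square$

### 3.3 Chow forms and rigidity

Let $Z=(Z_c,\dots,Z_n)$ and $w=(w_1,\dots,w_n)$ be indeterminates. The Chow form of $P_1=\dots=P_c=0$, centred at $w$, is
$$H_w(V,Z)=\operatorname{Res}\big(P_1,\dots,P_c,\ V_c(X-w)-Z_c,\ \dots,\ V_n(X-w)-Z_n\big).$$
It lies in $K[w,V,Z]$. The definition and (R3) give
$$H_{w'}(V,Z)=H_w\big(V,\,Z+V(w'-w)\big),\qquad H_w(SV,SZ)=\det(S)^mH_w(V,Z). \tag{5}$$
Put $\mathbf e=(1,0,\dots,0)^T$. Then $g(z)=H_\gamma(V^*,z\mathbf e)$.

Fix an irrational $s\in(1,2)$. For $w\in\Omega_s^n$, let $H_{w,j}$ be the part of $H_w$ of degree $j$ in $Z$. Let $h_j(w)$ be its Gauss norm as a polynomial in $V$ and $Z$. Put
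$$N_w(r)=\max_jh_j(w)\,r^j\qquad(r>0).$$
This is positive because $h\ne0$. A *corner* of $N_w$ is an $r$ at which the maximum is attained for two values of $j$.

**Lemma 4.**

(a) *$H_w$ has degree at most $m$ in $Z$. As a polynomial in $V$ and $Z$, it has at most $(m+1)^{n^2}$ nonzero coefficients, each of degree at most $m$ in $w$.*

(b) *If $|w-w'|\le r$, then $N_w(r)=N_{w'}(r)$.*

(c) *For all $r>0$, we have $\|g\|_r=\|\tau g\|_r=N_\gamma(r)=N_{\tau\gamma}(r)$.*

*Proof.* (a) By (R1), $H_w$ is homogeneous of degree $m$ in each group $(V_i,Z_i)$. This bounds the number of coefficients. It also shows that $H_{w,j}(V,\mathbf e)=0$ for $j>m$. The second identity in (5) then gives $H_{w,j}=0$ for $j>m$. The bound on the degree in $w$ follows from $H_w(V,Z)=H_0(V,Z+Vw)$.

(b) $N_w(r)$ is the Gauss norm of $H_w$ with weight $1$ on $V$ and weight $r$ on $Z$. The substitution in the first identity of (5) preserves this norm.

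(c) By (2), $|g_j|$ is the Gauss norm of $H_{\gamma,j}(V,\mathbf e)$. So $|g_j|\le h_j(\gamma)$. Since the residue field of $K$ is infinite, $H_{\gamma,j}$ attains its Gauss norm at a point $(V^\circ,Z^\circ)$ over $K$ with $|V^\circ|\le1$ and $|Z^\circ|=1$. Choose $S$, invertible over the valuation ring of $K$, with $SZ^\circ=\mathbf e$. By (5), $|H_{\gamma,j}(SV^\circ,\mathbf e)|=h_j(\gamma)$. Hence $|g_j|=h_j(\gamma)$ and $\|g\|_r=N_\gamma(r)$. The other equalities hold because $\tau$ is an isometry fixing $K$. $\square$

The next lemma is the central step. Suppose that the variety looks like a cone both from $y_i$ and from $\Phi(y_i)$, over a wide range of scales around $|y_i-\gamma|$. Then a power of $\zeta_i$ is almost invariant under the shift, and Lemma 2 applies.

**Lemma 5.** *Let $s\in(1,2)$ be irrational, and let $i$ satisfy $\theta_i'(s)>0$. Put $\delta=p^{\theta_i(s)}$, and choose $y$ among $y_1,\dots,y_m$ with $|y-\gamma|=\delta$. Let $\Gamma>1$ satisfy $\delta\le1/\Gamma$. If neither $N_y$ nor $N_{\Phi(y)}$ has a corner in $(\delta/\Gamma,\ \delta\Gamma)$, then*
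$$\Gamma\le p^2\,\nu_R(s).$$

*Proof.* Put $\zeta=\lambda_c(y)$ and $N=\|g\|_\delta$. Then $|\zeta|=\delta$ and $V^*(y-\gamma)=\zeta\mathbf e$.

*The shape of $g$.* By (5),
$$g(z+\zeta)=H_y(V^*,z\mathbf e).$$
The entries of $V^*$ have absolute value at most $1$. So the coefficient of $z^j$ in $g(z+\zeta)$ has absolute value at most $h_j(y)$. By Lemma 4, $N_y(\delta)=N$. Since $N_y$ has no corner in the given interval, there is an index $\mu$ with
$$h_j(y)\,\delta^j\le N/\Gamma\qquad\text{for all }j\ne\mu .$$
On the other hand, $\|g(z+\zeta)\|_\delta=N$. Hence there is $\alpha\in\Omega_s$ with
$$|\alpha|\delta^\mu=N,\qquad\|g-\alpha(z-\zeta)^\mu\|_\delta\le N/\Gamma. \tag{6}$$

*The shape of $\tau g$.* Put $w=\tau\gamma+D\Phi(\gamma)(y-\gamma)$. Lemma 1 gives $(\tau V^*)\,D\Phi(\gamma)=V^*$. So $(\tau V^*)(w-\tau\gamma)=\zeta\mathbf e$, and (5) gives
$$(\tau g)(z+\zeta)=H_w(\tau V^*,z\mathbf e).$$
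By (1), $|w-\Phi(y)|\le\delta^2\le\delta/\Gamma$. By Lemma 4(b), $N_w$ therefore has no corner in $(\delta/\Gamma,\delta\Gamma)$. Also $|w-\tau\gamma|\le\delta$, so $N_w(\delta)=\|\tau g\|_\delta=N$. The same argument as before yields $\alpha'$ and $\mu'$ with
$$|\alpha'|\delta^{\mu'}=N,\qquad\|\tau g-\alpha'(z-\zeta)^{\mu'}\|_\delta\le N/\Gamma. \tag{7}$$

*An almost invariant element.* By (6), $\mu$ is the largest $j$ with $|g_j|\delta^j=N$. By (7), $\mu'$ is characterized in the same way by $\tau g$. Since $\tau$ is an isometry, $\mu'=\mu$.

Put $u=g_0/g_\mu$. Comparing the coefficients of $z^0$ and $z^\mu$ in (6) and (7) gives
$$|u-(-\zeta)^\mu|\le\delta^\mu/\Gamma,\qquad|\tau u-(-\zeta)^\mu|\le\delta^\mu/\Gamma .$$
Thus $|u|=\delta^\mu$ and
$$|\tau u-u|\le|u|/\Gamma. \tag{8}$$

*Its slope.* By (6), the indices $j$ with $|g_j|\delta^j=N$ have minimum $0$ and maximum $\mu$. So exactly $\mu$ roots of $g$ have absolute value $\delta$, and the others are larger. In particular $i\le\mu$, and near $s$ we have
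$$\varphi_{g_0}-\varphi_{g_\mu}=\theta_1+\dots+\theta_\mu .$$
Near $s$, the functions $\theta_1,\dots,\theta_\mu$ are affine with rational coefficients. They agree at the irrational point $s$, so they have the same slope. Therefore
$$e:=\nu_{g_0}(s)-\nu_{g_\mu}(s)=\mu\,\theta_i'(s)>0 .$$
Also $e\le\nu_{g_0}(s)=\nu_R(s)$. Lemma 2 and (8) now give $\Gamma\le p^2e\le p^2\nu_R(s)$. $\square$

### 3.4 Proof of Proposition 1

Let $\mathcal Q\subset K[X]$ consist of:

- the coordinates $X_1,\dots,X_n$;
- the coefficients $Q$ of $H_X$, regarded as a polynomial in $V$ and $Z$;
- the polynomials $\Phi_0^m\cdot(Q\circ\Phi)$ for these coefficients $Q$.

By Lemma 4(a), they all have degree at most $dm$. With the sets of Lemma 3, put
$$\mathcal V=\{0\}\cup\bigcup_{Q\in\mathcal Q}\mathcal V_Q,\qquad \Sigma=\Big\{\frac{v-v'}{j}\ :\ v,v'\in\mathcal V,\ 1\le j\le m\Big\}.$$
The set $\Sigma$ contains $\mathcal V$ and does not depend on $s$. Put $E=dm\ge2m$ and $T=2m\cdot\#\Sigma$. Then
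$$\#\mathcal V\le1+m\big(n+2(m+1)^{n^2}\big)\le E^{n^2+2},\qquad T\le E^{2n^2+6}. \tag{9}$$

Write $\nu=\nu_R$. We may assume $\nu(s_c)\ge1$.

**Step 1: each $\theta_i$ can increase only near $\Sigma$.** Let $s\in(s_c,s_{c+1})$ be irrational, with $\theta_i'(s)>0$. We claim that
$$\operatorname{dist}(\theta_i(s),\Sigma)\le2A+2+\log\nu(s). \tag{10}$$
Put $\eta=\operatorname{dist}(\theta_i(s),\Sigma)-2A$. We may assume $\eta>0$. Set $\Gamma=p^\eta$, and take $\delta$ and $y$ as in Lemma 5.

If $\delta>1$, then $|y|=\delta$, because $|\gamma|\le1$. Lemma 3, applied to the coordinates, would put $\theta_i(s)$ within $A$ of $\mathcal V$, contradicting $\eta>0$. So $\delta\le1$. Since $0\in\Sigma$, it follows that $\delta\le1/\Gamma$.

Now $|y|\le1$, so $|\Phi_0(y)|=1$. Each nonzero $h_j(y)$ or $h_j(\Phi(y))$ is therefore equal to $|Q(y)|$ for some $Q\in\mathcal Q$. Its logarithm is within $A$ of $\mathcal V$. A corner $r$ of $N_y$ or $N_{\Phi(y)}$ satisfies
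$$\log r=\frac{\log h_j-\log h_{j'}}{j'-j}$$
for some $0\le j<j'\le m$. So $\log r$ is within $2A$ of $\Sigma$, and $r\notin(\delta/\Gamma,\delta\Gamma)$. Lemma 5 gives $\eta\le2+\log\nu(s)$, which is (10).

**Step 2: a growth inequality.** Let $s_c\le s<s'\le s_{c+1}$, and suppose $\theta_i(s)<\theta_i(s')$. Every irrational number strictly between these two values is taken by $\theta_i$ at an irrational point of $(s,s')$ where $\theta_i'>0$. By (10), and since $\nu$ is nondecreasing, all these numbers lie within $2A+2+\log\nu(s')$ of $\Sigma$. So for every $i$,
$$\theta_i(s')-\theta_i(s)\le2\cdot\#\Sigma\cdot\big(2A+2+\log\nu(s')\big).$$
Sum over $i$, and use (4), the convexity of $\varphi_R$, and $A\ge1$. This gives
$$(s'-s)\,\nu(s)\le T\big(4A+\log_2\nu(s')\big). \tag{11}$$

**Step 3: conclusion.** We argue as in Borel's growth lemma. Put $Y=16(n+1)T$, and suppose that $\nu(s_c)\ge Y^2A$. Let
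$$r_j=s_{c+1}-\frac{2^{-j}}{n+1},$$
so that $r_0=s_c$. If $\nu(r_j)\ge4^jY^2A$, then (11), applied to $r_j$ and $r_{j+1}$, gives
$$\log_2\nu(r_{j+1})\ \ge\ 2^{j+3}YA-4A\ \ge\ (2j+4)YA\ \ge\ \log_2\big(4^{j+1}Y^2A\big).$$
By induction $\nu(r_j)\to\infty$. This contradicts $\nu(r_j)\le\nu(s_{c+1})<\infty$.

Hence $\nu(s_c)<Y^2A$. By (9), $Y\le E^{2n^2+n+10}\le E^{13n^2}$. Therefore
$$\nu(s_c)\le E^{26n^2}\cdot E^{52n^2(2^{n-c}-1)}=E^{26n^2(2^{n+1-c}-1)}.$$
This proves Proposition 1 and Theorem 1. $\square$

### 3.5 Unramified loops and étale maps

The passage to a map near the identity is standard [2,4,15].

**Lemma 6.** *Let $G=(G_1/G_0,\dots,G_n/G_0)$, where the $G_i\in\mathbb Z_p[X]$ have degree at most $d$ and $d\ge2$. Let $b\in\mathbb Z_p^n$ and $\omega\ge1$. Suppose that $G_0(b)$ is a unit and that*
$$G(b)\equiv b,\qquad DG(b)^\omega\equiv I\pmod p .$$
*Put $q=\omega p^4$. For $P\in K[X]$ of degree at most $D$, where $D\ge1$, the sequence $j\mapsto P(G^{qj}(b))$ is identically zero or has at most $(d^qD)^\kappa$ zeros.*

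*Proof.* The map $\Theta(X)=(G^\omega(b+pX)-b)/p$ is given by power series over $\mathbb Z_p$ that converge on the unit polydisc. Modulo $p$ it is a translation. So $\Theta^p\equiv X\pmod p$.

If a map has the form $X+p^jf$ with $j\ge1$ and $f$ integral, then its $i$-th iterate is congruent to $X+ip^jf$ modulo $p^{j+1}$. Hence $\Phi=\Theta^{p^4}$ satisfies $\Phi\equiv X\pmod{p^4}$.

The map $\Phi$ is rational of degree at most $d^q$. Its denominator is congruent modulo $p$ to a nonzero constant, which we scale to $1$. So $\Phi$ is near the identity. Since $G^{qj}(b)=b+p\,\Phi^j(0)$, it suffices to apply Theorem 1 to $P(b+pX)$. $\square$

**Theorem 2.** *Let the loop $(F,a)$ be unramified at $p$, with $\deg F\le d$ and $d\ge2$. There is a positive integer $L\le p^{2n+4}$ with the following property. Let $P\in K[X]$ have degree at most $D$, where $D\ge1$, and fix a residue class modulo $L$. Then $P(a_k)=0$ holds either for all $k\ge p^n$ in this class, or for at most $(d^LD)^\kappa$ of them.*

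*Proof.* For $k\ge p^n$, the states modulo $p$ run through a cycle of length $\ell\le p^n$. The matrices $D(F^\ell)(a_k)$ modulo $p$ are invertible and conjugate to one another. Their common order $\omega$ is less than $p^n$, since each generates an $\mathbb F_p$-algebra of dimension at most $n$. Put $L=\ell\omega p^4$. Apply Lemma 6 with $G=F^\ell$ and $b=a_k$, for $p^n\le k<p^n+L$. $\square$

For polynomial automorphisms over $\mathbb Z$ and integer initial values, we may take $p=2$. The bound then depends only on $n$, $d$ and $D$.

**Theorem 3.** *Let $W\subset\mathbb P^n_{\mathbb C}$ be a smooth irreducible quasi-projective variety, let $F:W\to W$ be étale, and let $a\in W(\mathbb C)$. There are positive integers $k_0$, $L$, $C$ with the following property. For every form $P$ of degree $D\ge1$ and every residue class modulo $L$, the form $P$ vanishes at $F^k(a)$ either for all $k\ge k_0$ in this class, or for at most $CD^\kappa$ of them.*

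*If the orbit is Zariski dense in $W$ and $P$ does not vanish identically on $W$, then $P$ vanishes at $F^k(a)$ for at most $k_0+LCD^\kappa$ values of $k$.*

*Proof.* As in [4], we spread out $W$, $F$ and $a$ over a finitely generated subring of $\mathbb C$. We obtain a smooth locally closed subscheme $\mathcal W$ of $\mathbb P^n$, an étale endomorphism, and a section.

Cassels' theorem [7] states that a finitely generated field of characteristic zero embeds in $\mathbb Q_p$ for infinitely many $p$, with finitely many prescribed nonzero elements mapped to units. So we may regard all our data as defined over $\mathbb Z_p$. For each $P$, the embedding extends to an embedding into $K$ of the field obtained by adjoining the coefficients of $P$.

Modulo $p$, the orbit is periodic from some index $k_0$ on, with some period $\ell$. Put $\omega=\#\mathrm{GL}_n(\mathbb F_p)$ and $L=\ell\omega p^4$. Fix $k$ with $k_0\le k<k_0+L$, and put $b=F^k(a)$. Choose a standard affine chart containing the reduction $\bar b$, so that $b\in\mathbb Z_p^n$.

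Near $\bar b$, the morphism $F^\ell$ is the restriction of a rational map $G$ over $\mathbb Z_p$ whose denominator is a unit at $b$. The scheme $\mathcal W$ is cut out there by polynomials $f_j$ whose differentials at $\bar b$ are independent modulo $p$. These differentials define the tangent space $\mathcal T\subset\mathbb F_p^n$.

Since $F$ is étale, $DG(\bar b)$ maps $\mathcal T$ bijectively to itself. Replace $G$ by $G+\sum_jf_jv_j$, with vectors $v_j\in\mathbb Z_p^n$ chosen so that $DG(\bar b)$ induces the identity on $\mathbb F_p^n/\mathcal T$. Then $DG(\bar b)$ is invertible, and we still have $G^i(b)=F^{\ell i}(b)$ for all $i$. Apply Lemma 6 to the dehomogenization of $P$. Only finitely many maps $G$ occur, and none depends on $P$. This proves the first assertion.

If the orbit is dense, then by irreducibility the points $F^k(a)$, $k\ge k_0$, are dense for $k$ in at least one residue class. Since $F$ is dominant, the same holds for every class. So the first alternative cannot occur unless $P$ vanishes on $W$. $\square$

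**Example 2.** The loop $(x,y):=(x-1,xy)$, started at $(B,1)$ with $B\in\mathbb N$, is ramified at every prime. The variable $y$ vanishes exactly for $k>B$. For large $B$ the conclusion of Theorem 2 fails, so its hypothesis cannot simply be dropped.

**Example 3.** Let $q_1,\dots,q_n$ be distinct primes. The loop $X_i:=q_iX_i$, started at $(1,\dots,1)$, has a dense orbit. Any $\binom{D+n}{n}-1$ of its states lie on a hypersurface of degree at most $D$. So $\kappa$ cannot be replaced by a number smaller than $n$.

## 4 Algorithm

Put
$$N_0=p^n+p^{2n+4}\Big(\big(d^{\,p^{2n+4}}D\big)^\kappa+1\Big).$$

**Corollary 1.** *Assume the hypotheses of Theorem 2. Let $\mathcal S\subset\mathbb N$ contain every $k<p^n$, and more than $(d^LD)^\kappa$ indices $k\ge p^n$ in each class modulo $L$. Then a polynomial of degree at most $D$ is an invariant if and only if it vanishes at $a_k$ for all $k\in\mathcal S$. One may take $\mathcal S=\{0,\dots,N_0-1\}$.*

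*Proof.* For a polynomial vanishing on these samples, the second alternative of Theorem 2 is excluded in every class. $\square$

**Algorithm 1.**

*Input:* a loop $(F,a)$ over $\mathbb Q$ of degree at most $d$, where $d\ge2$; a prime $p$ at which it is unramified; an integer $D\ge1$.

*Output:* a basis of the space of invariants of degree at most $D$.

1. Compute $a_0,\dots,a_{N_0-1}$.
2. Evaluate all monomials of degree at most $D$ at these states.
3. Return a basis of the kernel of the resulting matrix.

This is the direct method of [9] with a prescribed sample and no final check. It is correct by Corollary 1. For fixed $n$, $d$ and $p$, it uses a number of arithmetic operations in $\mathbb Q$ that is polynomial in $D$. This count ignores the bit size of the states, which can grow exponentially.

Since $N_0$ does not depend on the initial value, we also get a uniform bound on running times.

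**Corollary 2.** *Let $F\in\mathbb Z[X]^n$ have degree at most $d$, where $d\ge2$, and suppose that $\det DF$ has no zero in $\mathbb F_p^n$. Let $P\in\mathbb Q[X]$ have degree at most $D$, where $D\ge1$. On every input in $\mathbb Z^n$, the loop* **while** $P(X)=0$ **do** $X:=F(X)$ *either stops within $N_0$ iterations or never stops.*

*Proof.* The unguarded loop is unramified at $p$ for every such input. Apply Corollary 1. $\square$

## 5 Concluding remarks

For branch-free loops that are unramified at a prime, we have bounded the number of accidental zeros of a polynomial by a polynomial in its degree. The bound needs neither closed forms nor heights, and it makes interpolation complete in each degree.

The best exponent lies between $n$ and $\kappa$, and we have not determined it. The factor $2^n$ arises because Lemma 3 is applied to coefficients of the Chow form, which squares the degree at each step. We have not treated loops with branches, or loops that are ramified at every prime. For a fixed loop of the latter kind, we do not know whether polynomially many samples suffice.

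## References

1. E. Bayarmagnai, F. Mohammadi, R. Prébet. Algebraic and algorithmic methods for computing polynomial loop invariants. arXiv:2412.14043.
2. J. P. Bell. A generalised Skolem–Mahler–Lech theorem for affine varieties. *J. London Math. Soc.* 73 (2006), 367–379.
3. J. P. Bell, D. Ghioca, M. Satriano. Dynamical uniform bounds for fibers and a gap conjecture. arXiv:1906.08683.
4. J. P. Bell, D. Ghioca, T. J. Tucker. The dynamical Mordell–Lang problem for étale maps. *Amer. J. Math.* 132 (2010), 1655–1675.
5. M. Benedikt, T. Duff, A. Sharad, J. Worrell. Polynomial automata: zeroness and applications. *LICS* 2017.
6. G. Binyamini. Zero counting and invariant sets of differential equations. *Int. Math. Res. Not.*, 2019.
7. J. W. S. Cassels. An embedding theorem for fields. *Bull. Austral. Math. Soc.* 14 (1976), 193–198.
8. D. Cox, J. Little, D. O'Shea. *Using Algebraic Geometry*. Springer, 1998.
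9. M. Moreno Maza, R. Xiao. Generating program invariants via interpolation. arXiv:1201.5086.
10. Yu. V. Nesterenko, P. Philippon (eds.). *Introduction to Algebraic Independence Theory*. Lecture Notes in Math. 1752, Springer, 2001, Chapters 3 and 10.
11. K. Nishioka. On an estimate for the orders of zeros of Mahler type functions. *Acta Arith.* 56 (1990), 249–256.
12. D. Novikov, S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Ann. Inst. Fourier* 49 (1999), 563–609.
13. A. Ostafe, M. Sha. On the quantitative dynamical Mordell–Lang conjecture. arXiv:1501.02543.
14. A. Ovchinnikov, G. Pogudin, T. Scanlon. Effective difference elimination and Nullstellensatz. arXiv:1712.01412.
15. B. Poonen. $p$-adic interpolation of iterates. *Bull. London Math. Soc.* 46 (2014), 525–527.
16. A. M. Robert. *A Course in $p$-adic Analysis*. Springer, 2000.
17. W. M. Schmidt. The zero multiplicity of linear recurrence sequences. *Acta Math.* 182 (1999), 243–282.
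18. K. Terskii. Certified $p$-adic normal forms: an Eliasson–Vey theorem and zero sets of orbits. arXiv:2611.29586.
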